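# MEASUREMENT LOWER BOUNDS FOR A GRADIENT BASED $L_2$-$L_{1/2}$ METHOD WITH A FEASIBLE AFFINE START

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many measurements the gradient based method of Wu, Sun and Li needs to recover a random $T$-sparse signal in $R^n$ as the regularization parameter tends to zero. The method is started from a feasible point that depends affinely on the $m\ge T$ measurements, such as the minimum norm solution. If the nonzero entries are Gaussian, $n\ge 2m$ and $m=o(T^2)$, recovery fails with probability tending to one for every sensing matrix. An explicit matrix shows that the order $T^2$ is exact. If the nonzero entries are random signs and $n\ge4m$, recovery fails in the same sense when $m=o(T\log T)$. For orthonormal rows, the minimum norm start and $Tm=o(n^{2/5})$, both lower bounds hold for every value of the regularization parameter.

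**Key words:** *compressive sensing, $L_2$-$L_{1/2}$ minimization, gradient based method, sample complexity, lower bound*

**Mathematics Subject Classification:** *90C26, 94A12, 65K05*

## 1 Introduction

Compressive sensing seeks a signal $x_s\in R^n$ with $T$ nonzero entries from the data $b=Ax_s$, where $A\in R^{m\times n}$ and $m<n$. For a Gaussian matrix, $L_1$ minimization succeeds with high probability from $O(T\log(en/T))$ measurements [2, 5]. Global $L_p$ minimization with $0<p<1$ has guarantees of at least the same order [3]. This has motivated many algorithms for the $L_2$-$L_{1/2}$ problem

$$\min_{x\in R^n} f(x)\triangleq\frac12\|Ax-b\|_2^2+\rho\|x\|_{1/2}^{1/2},\tag{1.1}$$

in which exact recovery corresponds to the limit $\rho\to0$.

Wu, Sun and Li [15] wrote the first order condition of (1.1) as a median equation $h(x)=0$. Their gradient based method (GBM) moves along $-h(x)$ with a nonmonotone line search [7], and they proved that every limit point is stationary. In their experiments with $64\times256$ matrices, GBM recovered signals somewhat more often than four competitors, including an $L_1$ solver. It is natural to ask whether their theorem can be improved to a recovery guarantee comparable to that of $L_1$ minimization.

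Earlier work does not answer this question. Local convergence results such as [8] do not say which stationary point is reached. The dependence of unsmoothed reweighting methods on the starting point, usually the minimum norm solution, has been known since Gorodnitsky and Rao [6], and Chartrand and Yin [4] observed numerically that smoothing improves recovery. Zhang, Wainwright and Jordan [16] proved lower bounds on the prediction error of local minimizers and local descent methods, using noise and specially constructed matrices. For linear estimates, Schnass and Vandergheynst [11] gave sufficient conditions for support recovery with random signs. Wang, Leng and Dunson [13] characterized sign and order consistency over a whole class of signals by restricted diagonal dominance. Such uniform conditions meet a quadratic obstruction from the Welch bound [14], but they say nothing about failure on typical signals.

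In this paper, we prove lower bounds for typical signals that hold for every matrix. We assume that $T\le m$, that the support is uniformly random, and that the starting point is feasible and affine in $b$. As $\rho\to0$, we obtain the following results.

* For Gaussian nonzero entries and $n\ge2m$, the probability of recovery is $O((m/T^2)^{1/3})$. For even $m$, an explicit matrix achieves probability at least $1-T(T-1)/m$.
* For entries $\pm1$, as in [15], and $n\ge4m$, the probability is $O((m/(T\log m))^{1/2})$. Thus no matrix allows $T$ to be proportional to $m$.
* For the random matrices of [15], with $n\ge 2m$ and the minimum norm start, Gaussian entries require $m$ to be at least of order $T^3$.

For orthonormal rows, the minimum norm start and $Tm=o(n^{2/5})$, failure occurs for all $\rho>0$. We do not treat infeasible or nonlinear starting points.

The proofs have two parts. First, although the long steps of GBM can cross coordinate hyperplanes, for small $\rho$ its limit points stay in the closed orthant of a feasible start. Second, an affine map of low rank almost always gets some sign of a random sparse vector wrong.

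Section 2 gives a descent estimate and an error bound. Sections 3 and 4 contain the two parts just described. Section 5 derives the lower bounds and constructs the matching example.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm and $a_i$ for the $i$th column of $A$. Let

$$r(x)=Ax-b,\quad L(x)=\tfrac12\|r(x)\|^2,\quad g(x)=A^\top r(x),\quad \varphi(x)=\|x\|_{1/2}^{1/2},$$

so that $f=L+\rho\varphi$. Put $t_i(x)=2|x_i|^{1/2}g_i(x)$ and $\mu(x)=2\max_i|x_i|^{1/2}$. The map of [15] is

$$h_i(x)=\operatorname{mid}\{t_i(x)-\rho,\ x_i,\ t_i(x)+\rho\}.\tag{2.1}$$

Thus $h_i$ is the projection of $x_i$ onto $[t_i-\rho,t_i+\rho]$. In particular $|h_i-t_i|\le\rho$, and $x_i=0$ implies $h_i=0$. If $x_i>0$, then either $h_i=t_i+\rho$ or $0<h_i<t_i+\rho$. Together with the symmetric case, this gives the inequality of [15, (2.8)–(2.9)]:

$$h_i\,(t_i+\rho\operatorname{sign}(x_i))\ge h_i^2\qquad(x_i\ne0).\tag{2.2}$$

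We first make the descent property of $-h$ uniform in $\rho$.

**Proposition 2.1.** *Let $f(x)\le\rho F$ and $h=h(x)\neq0$. If $\alpha>0$ and $x_i(x_i-\alpha h_i)\ge0$ for all $i$, then*

$$f(x-\alpha h)\le f(x)-\alpha\sum_{x_i\ne0}\frac{h_i^2}{2|x_i|^{1/2}}+\frac{\alpha^2}{2}\|A\|^2\|h\|^2.\tag{2.3}$$

*Moreover, for $\gamma\in(0,1)$ and $0<\alpha\le\bar\alpha\triangleq\min\{1,(1-\gamma)/(2F\|A\|^2)\}$,*

$$f(x-\alpha h)\le f(x)-\gamma\alpha\|h\|^2/\mu(x).$$

*Proof.* The function $|\cdot|^{1/2}$ is concave on each closed half-line. Bounding it by its tangent, expanding $L$ and using (2.2), we get (2.3).

Now let $\alpha\le\bar\alpha$. Then $\alpha g_i^2\le2\alpha\rho F\|A\|^2\le\rho$. For $x_i>0$ we have $h_i\le\max\{x_i,t_i-\rho\}$ and

$$\alpha(t_i-\rho)\le x_i+\alpha^2g_i^2-\alpha\rho\le x_i.$$

Hence $\alpha h_i\le x_i$. The case $x_i<0$ is symmetric, so (2.3) applies. Since $\mu(x)\le2F$, we have $\alpha\|A\|^2/2\le(1-\gamma)/\mu(x)$, and the claim follows. $\square$

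The next proposition bounds the residual by the scaled gradient $t(x)$. It needs no assumption on $A$, and its constants do not involve $\rho$.

**Proposition 2.2.** *Suppose that $K=\{v:Av=b,\ \varphi(v)\le F\}$ is nonempty. There are $r_0,C>0$ such that*

$$\|r(x)\|^{3/2}\le C\|t(x)\|\qquad\text{whenever }\varphi(x)\le F\text{ and }\|r(x)\|\le r_0.$$

*Proof.* For $v\in K$, the set $\{x:2|x_i|>|v_i|\text{ for all }i\in\operatorname{supp}v\}$ is an open neighborhood of $v$. On the compact part of $\{\varphi\le F\}$ not covered by these sets, $\|r\|$ is bounded away from zero. So for small $r_0$, each $x$ under consideration admits $v\in K$ with $|v_i|\le2|x_i|$ for all $i$.

Among the vectors $w$ with $Aw=r(x)$ and with each $w_i$ between $0$ and $x_i-v_i$, choose one of least $L_1$ norm. Then $|w_i|\le3|x_i|$. Consider the closed cone of all $y$ with $\operatorname{supp}y\subset\operatorname{supp}w$ and $y_iw_i\ge0$ for all $i$. It contains no nonzero vector of $\ker A$, since subtracting a small multiple of such a vector would reduce $\|w\|_1$. There are finitely many cones of this type, so compactness gives $\|w\|_1\le\kappa\|Aw\|$ with $\kappa$ depending only on $A$. Therefore

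$$\|r\|^2=\langle g,w\rangle\le\sum_i|g_i|(3|x_i|)^{1/2}|w_i|^{1/2}\le\|t\|\,\|w\|_1^{1/2}\le\kappa^{1/2}\|t\|\,\|r\|^{1/2}.\qquad\square$$

## 3 The Gradient Based Method and the Signs of Its Limit Points

We recall the method of [15], writing $h^k=h(x^k)$.

**Algorithm 3.1 (GBM).** Choose $x^0$, $0<\lambda_{\min}<\lambda_{\max}$, an integer $M\ge0$, $\gamma\in(0,1)$ and $0<\sigma_1<\sigma_2<1$. For $k=0,1,\dots$ do the following.

Step 1. Stop if $h^k=0$. Otherwise take a trial step $\lambda=\lambda_k\in[\lambda_{\min},\lambda_{\max}]$.

Step 2. As long as the inequality

$$f(x^k-\lambda h^k)\le\max_{0\le j\le\min(k,M)}f(x^{k-j})-\gamma\lambda\|h^k\|^2/\mu(x^k)\tag{3.1}$$

fails, replace $\lambda$ by a number in $[\sigma_1\lambda,\sigma_2\lambda]$.

Step 3. Put $\alpha^k=\lambda$ and $x^{k+1}=x^k-\alpha^kh^k$.

In [15], $\lambda_k$ is a safeguarded Barzilai–Borwein step. We allow arbitrary choices in Steps 1 and 2, and call any resulting sequence a *run*. A run that stops is continued as a constant sequence. The parameters of the algorithm are arbitrary but fixed.

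**Remark 3.2.** Let $F=f(x^0)/\rho$. The case $F=0$ is trivial and is left aside. Since $f(x^k)\le f(x^0)$,

$$\varphi(x^k)\le F,\qquad\|r(x^k)\|^2\le2\rho F.\tag{3.2}$$

Proposition 2.1 gives $\alpha^k\ge\min\{\lambda_{\min},\sigma_1\bar\alpha\}$. If $x^{l(k)}$ attains the maximum in (3.1), it follows that

$$f(x^{k+1})\le f(x^{l(k)})-c_1\|h^k\|^2,\qquad c_1=\gamma\min\{\lambda_{\min},\sigma_1\bar\alpha\}/(2F).\tag{3.3}$$

The values $f(x^{l(k)})$ are nonincreasing, so (3.3) gives $h^{l(k)-1}\to0$. Uniform continuity of $h$ on bounded sets, applied at most $M+1$ times, gives $h^k\to0$. Thus every limit point of a run is a zero of $h$, as in [15, Theorem 3.4]. If $Ax^0=b$, then $F=\varphi(x^0)$, and neither $F$ nor $c_1$ depends on $\rho$.

A coordinate can change sign permanently only if the corresponding partial derivative of $L$ reaches the order $\sqrt\rho$.

**Lemma 3.3.** *Suppose that a run satisfies $5\lambda_{\max}g_i(x^k)^2\le\rho$ for some $i$ and all $k$. Then each of its limit points $\bar x$ satisfies*

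$$x_i^0\le0\ \Rightarrow\ \bar x_i\le0,\qquad x_i^0\ge0\ \Rightarrow\ \bar x_i\ge0.\tag{3.4}$$

*Proof.* By symmetry we may assume $x_i^0\le0$. Put $G^2=\rho/(5\lambda_{\max})$ and $\beta=6\lambda_{\max}\rho/5$. If $0<x_i\le\beta$ and $|g_i(x)|\le G$, then $t_i(x)^2\le24\rho^2/25$, and hence $h_i(x)>0$. Thus $0<x_i^k\le\beta$ implies $x_i^{k+1}<x_i^k$. If $x_i^k\le0$, then $h_i\ge t_i-\rho$ gives

$$x_i^{k+1}\le-|x_i^k|+2\lambda_{\max}G|x_i^k|^{1/2}+\lambda_{\max}\rho\le\lambda_{\max}^2G^2+\lambda_{\max}\rho=\beta.$$

So $x_i^k\le\beta$ for all $k$, and $\bar x_i\le\beta$. Since $|g_i(\bar x)|\le G$ and $h_i(\bar x)=0$, the case $\bar x_i>0$ is impossible. $\square$

The bound (3.2) has exactly the critical order $\sqrt\rho$, so in general it does not suffice. The next lemma improves it.

**Lemma 3.4.** *Fix $A$, $b$ and $x^0$ with $Ax^0=b$. Then $\sup_k\|r(x^k)\|=o(\sqrt\rho)$ as $\rho\to0$, uniformly over all runs.*

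*Proof.* Fix $\eta>0$. Below, $\rho$ is sufficiently small, and $c,C$ denote positive constants independent of $\rho$ and of the run.

By (3.2), the iterates are bounded, $\|g(x^k)\|\le C\sqrt\rho$ and $\|h^k\|\le C\sqrt\rho$. The inequality $\big||u|^{1/2}-|v|^{1/2}\big|\le|u-v|^{1/2}$ gives

$$\|t(x^{k+1})-t(x^k)\|\le C\|h^k\|+C\|h^k\|^{1/2}\rho^{1/2}.$$

Since $\|h-t\|\le\sqrt n\rho$, we obtain

$$\|h^{k+1}\|+\rho\le C(\|h^k\|+\rho).\tag{3.5}$$

Suppose that $L(x^{k_0})\ge2\eta\rho$. Define $k_{j+1}=l(k_j-1)$ until the first $J$ with $L(x^{k_J})<\eta\rho$. Such a $J\ge1$ exists because $L(x^0)=0$. Note that $1\le k_j-k_{j+1}\le M+1$.

For $0\le j<J$, put $H_j=\|h^{k_j-1}\|$. Proposition 2.2 gives $\|t(x^{k_j})\|\ge c\rho^{3/4}$, so (3.5) yields $H_j\ge c\rho^{3/4}$. Summing (3.3) along the indices $k_j$, we get

$$c_1\sum_{j<J}H_j^2\le f(x^{k_J})-f(x^{k_0})\le\rho F.\tag{3.6}$$

Consequently $\sum_{j<J}H_j\le C\rho^{1/4}$.

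By (3.5), $\|x^{k_{j-1}}-x^{k_j}\|\le CH_j$ for $1\le j<J$. Also $\|x^{k_{J-1}}-x^{k_J}\|\le C\sqrt\rho$. Hence $\|x^{k_0}-x^{k_J}\|\le C\rho^{1/4}$. Since $f(x^{k_0})\le f(x^{k_J})$ by (3.6),

$$\eta\rho<L(x^{k_0})-L(x^{k_J})\le\rho\big(\varphi(x^{k_J})-\varphi(x^{k_0})\big)\le C\rho^{9/8}.$$

This is impossible for small $\rho$. As $\eta$ was arbitrary, the lemma follows. $\square$

We can now state the main result of this section.

**Theorem 3.5.** *Let $Ax^0=b$.*

*(i) There is $\rho_0>0$, depending on $A$, $x^0$ and the parameters, such that for $0<\rho\le\rho_0$ every limit point of every run satisfies (3.4) for all $i$.*

*(ii) If $10\lambda_{\max}\|a_i\|^2\varphi(x^0)\le1$, then (3.4) holds for this $i$ and every $\rho>0$.*

*Proof.* We have $|g_i(x^k)|\le\|a_i\|\,\|r(x^k)\|$. The hypothesis of Lemma 3.3 therefore follows from Lemma 3.4 in case (i), and from (3.2) in case (ii). $\square$

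## 4 Affine Estimates and Their Signs

A *random $T$-sparse signal* has a uniformly distributed support $S$ of size $T$ and independent entries on $S$. It is *Gaussian* if these entries are standard normal, and *Rademacher* if they are uniform on $\{-1,1\}$. We call $y\in R^n$ *sign correct* for $x$ if $x_iy_i>0$ for all $i\in\operatorname{supp}x$. Nothing is required off the support.

Throughout this section, $\Phi\in R^{n\times n}$ has rank at most $m$, and $z\in R^n$ is fixed. We bound the probability that $\Phi x+z$ is sign correct for $x$. An ordered pair $(i,j)$ with $i\neq j$ is called *strong* if $|\Phi_{ij}|\ge\Phi_{ii}$. We put $w_{ij}=1$ for strong pairs and $w_{ij}=\Phi_{ij}^2/\Phi_{ii}^2$ for the other pairs.

The first lemma rests on the standard influence bound for threshold functions [10]. For the event that all its terms equal one, a sharp bound follows from Spink [12, Theorem 3]. We also need to allow exceptional terms.

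**Lemma 4.1.** *Let $\omega$ be uniform on $\{-1,1\}^K$. For each $a$, let $y_a$ be an affine function of $(\omega_b)_{b\ne a}$. Put $\psi_a=1$ if $y_a>0$ and $\psi_a=-1$ otherwise. Then $E(\sum_a\omega_a\psi_a)^2\le2K^{3/2}$.*

*Proof.* Let $\partial_b\psi_a$ be half the difference between the values of $\psi_a$ at $\omega_b=1$ and $\omega_b=-1$. It takes values either in $\{0,1\}$ or in $\{0,-1\}$, so $E|\partial_b\psi_a|=|E\omega_b\psi_a|$. By the Bessel and Cauchy–Schwarz inequalities, $\sum_bE|\partial_b\psi_a|\le\sqrt K$. For $a\ne b$, averaging first over $\omega_a$ and $\omega_b$ gives

$$E[\omega_a\omega_b\psi_a\psi_b]=E[\partial_b\psi_a\,\partial_a\psi_b]\le\tfrac12\big(E|\partial_b\psi_a|+E|\partial_a\psi_b|\big).$$

The second moment is therefore at most $K+K^{3/2}$. $\square$

For Gaussian signals we first fix the support.

**Lemma 4.2.** *Let $x$ have independent standard normal entries on a fixed set $S$ and vanish elsewhere. Put*

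$$s_i=\min\Big\{1,\sum_{j\in S\setminus\{i\}}w_{ij}\Big\}^{1/2},\qquad\Lambda(S)=\sum_{i\in S}s_i.$$

*Then $\Phi x+z$ is sign correct for $x$ with probability at most $32\Lambda(S)^{-1/3}$.*

*Proof.* We may assume $\Lambda=\Lambda(S)\ge1$. Put $\theta=\Lambda^{-1/3}$, $\omega_i=\operatorname{sign}(x_i)$ and $y_i=z_i+\sum_{j\ne i}\Phi_{ij}x_j$. Define

$$I=\{i\in S:|x_i|\le\theta s_i\},\qquad I'=\{i\in I:\Phi_{ii}>0,\ |y_i|\le\Phi_{ii}\theta s_i\}.$$

The mean $\nu=E|I|$ is at least $\theta\Lambda/2=\Lambda^{2/3}/2$. By Chebyshev's inequality, $P(|I|<\nu/2)\le4/\nu$. When $\Phi_{ii}>0$, the variable $y_i/\Phi_{ii}$ is normal, has variance at least $s_i^2$, and is independent of $x_i$. Hence $E|I'|\le\theta\nu$ and $P(|I'|>\nu/8)\le8\theta$.

Sign correctness means $\omega_iy_i>-\Phi_{ii}|x_i|$ on $S$. This forces $\omega_iy_i>0$ on $I\setminus I'$. Outside the two exceptional events, it therefore implies $\sum_{i\in I}\omega_i\psi_i\ge|I|/2$, with $\psi_i$ as in Lemma 4.1.

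Condition on all the magnitudes $|x_i|$, which determine $I$, and on the signs outside $I$. By Lemma 4.1, the last inequality has probability at most $8|I|^{-1/2}$. Altogether, the probability of sign correctness is at most

$$4/\nu+8\theta+8(2/\nu)^{1/2}\le32\Lambda^{-1/3}.\qquad\square$$

Rademacher signals have no small entries, so a different argument is needed. We plant a sign error in a way that barely changes the law of the signal. The change is measured by the usual second moment method for mixtures, as in [9].

**Lemma 4.3.** *There is an absolute constant $m_0$ with the following property. If $m\ge m_0$ and $n\ge3m$, there is $T_0$ with $1\le T_0\le96m/\log m$ such that, for a Rademacher $T_0$-sparse signal $x$, the vector $\Phi x$ fails to be sign correct with probability at least $1/500$.*

*Proof.* Suppose first that $n=3m$, and put $\varepsilon=16/\log m$. For $q\in[-1,1]$, let $P_q$ be the law on $\{-1,0,1\}$ with mean $q$ and with mass $\max\{\varepsilon,|q|\}$ on $\{-1,1\}$. A sample from $P_q$ can be generated as follows: with probability $|q|$ it is set to $\operatorname{sign}(q)$, and otherwise it is drawn from a symmetric law.

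Let $\ell_q=dP_q/dP_0$. If $|q|\le\varepsilon$, then $\ell_q(x)=1+qx/\varepsilon$, and so $E_0\ell_q\ell_{q'}=1+qq'/\varepsilon$ for every $q'$. If $|q|>\varepsilon$, then

$$E_0\ell_q^2=2q^2/\varepsilon+(1-|q|)^2/(1-\varepsilon)\le1+2q^2/\varepsilon.$$

For $q\in[-1,1]^n$ we use the same notation for the product law and its density. Say that $q$ and $q'$ *overlap* if $|q_j|>\varepsilon$ and $|q'_j|>\varepsilon$ for some $j$. For $\|q\|^2,\|q'\|^2\le2$, the formulas above and the Cauchy–Schwarz inequality give

$$E_0\ell_q\ell_{q'}\le\begin{cases}e^{\langle q,q'\rangle/\varepsilon}&\text{if }q\text{ and }q'\text{ do not overlap},\\ e^{4/\varepsilon}=m^{1/4}&\text{always}.\end{cases}\tag{4.1}$$

Let $\mathcal E$ be the event that $\Phi x$ is not sign correct for $x$. We construct a family of at least $m/8$ vectors $q\in[-1,1]^n$, each with $\|q\|^2\le2$, such that:

(a) $P_q(\mathcal E)\ge1/424$;

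(b) for each $q$, all but at most $4\varepsilon^{-4}+\sqrt m$ members $q'$ do not overlap $q$ and satisfy $\langle q,q'\rangle\le4m^{-1/4}$.

Take a maximal collection of disjoint strong pairs. Suppose that it has at least $m/8$ members. For each member $(i,j)$, let $q=e_i\pm e_j$, with the sign chosen so that $\Phi_{ij}q_j\le0$. Under $P_q$ we have $x_i=1$, and $(\Phi x)_i$ equals $\Phi_{ii}-|\Phi_{ij}|\le0$ plus a symmetric variable. This gives (a). The supports are disjoint, which gives (b).

Otherwise, more than $11m/4$ indices are uncovered, and their set $U$ contains no strong pair. Thus $\Phi_{ii}>0$ on $U$. The matrix $\Psi=(\Phi_{ij}/\Phi_{ii})_{i,j\in U}$ has unit diagonal, entries in $[-1,1]$ and rank at most $m$. Let $\Pi$ be the orthogonal projector onto its row space. Since $\operatorname{tr}\Pi\le m$, the set $V=\{i\in U:\Pi_{ii}\le2/5\}$ has more than $m/4$ elements. For $i\in V$, define

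$$q^i_i=1,\qquad q^i_j=-2\Pi_{ij}\quad(j\in U\setminus\{i\}),\qquad q_j^i=0\quad(j\notin U).$$

For every $i\in U$ we have $\sum_{j\ne i}\Pi_{ij}^2=\Pi_{ii}(1-\Pi_{ii})\le1/4$. So $|q_j^i|\le1$, and every row and column of the array $(q^i_j)$ has squared norm at most $2$. Each $q^i$ therefore overlaps at most $4\varepsilon^{-4}$ members, itself included. For $l\ne i$,

$$\langle q^i,q^l\rangle=-4\Pi_{il}(\Pi_{ii}+\Pi_{ll}),$$

and at most $\sqrt m$ indices $l$ have $|\Pi_{il}|>m^{-1/4}$. This proves (b).

To prove (a), generate $x$ from $P_{q^i}$ as described above. Then $x_i=1$ and

$$(\Phi x)_i/\Phi_{ii}=1+Z+Z',\qquad Z=\sum_{j\in U\setminus\{i\}}\beta_j\Psi_{ij}\operatorname{sign}(q^i_j).$$

Here the $\beta_j$ are independent Bernoulli variables with means $|q^i_j|$, and $Z'$ is symmetric conditionally on them. From $\Psi\Pi=\Psi$ we get $EZ=-2(1-\Pi_{ii})\le-6/5$.

Put $X=Z-EZ$ and $v=EX^2$. If $v\le1/50$, Chebyshev's inequality gives $P(X\le1/5)\ge1/2$. If $v>1/50$, then $EX^4\le3v^2+v\le53v^2$, because the centered summands are independent and bounded by one. The Cauchy–Schwarz and Hölder inequalities then give

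$$P(X<0)\ge\frac{(E|X|)^2}{4v}\ge\frac{v^2}{4EX^4}\ge\frac1{212}.$$

In either case $P(1+Z\le0)\ge1/212$, and the symmetry of $Z'$ proves (a).

Let $\bar\ell$ be the average of $\ell_q$ over the family. By (4.1) and (b),

$$E_0\bar\ell^{\,2}\le e^{4m^{-1/4}/\varepsilon}+\frac8m\,(4\varepsilon^{-4}+\sqrt m)\,m^{1/4}=1+o(1).$$

Hence $E_0|\bar\ell-1|\to0$, and (a) gives $P_0(\mathcal E)\ge1/424-o(1)$, uniformly in $\Phi$.

For general $n\ge3m$, choose $3m$ indices uniformly and draw $x$ from $P_0$ on them. The same bound holds, since principal submatrices of $\Phi$ have rank at most $m$. Given its number of nonzero entries, $x$ is a Rademacher sparse signal in $R^n$. That number exceeds $6m\varepsilon=96m/\log m$ with probability $o(1)$. Conditioning on it yields the required $T_0$. $\square$

The main result of this section is the following theorem.

**Theorem 4.4.** *Let $2\le T\le m$, and let $x$ be a random $T$-sparse signal. There is an absolute constant $C$ such that $\Phi x+z$ is sign correct for $x$ with probability at most*

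$$p(m,T)\triangleq\begin{cases}C\,(m/T^2)^{1/3}&\text{if }x\text{ is Gaussian and }n\ge2m,\\ C\,\big(m/(T\log m)\big)^{1/2}&\text{if }x\text{ is Rademacher and }n\ge4m.\end{cases}\tag{4.2}$$

*Proof.* *Gaussian signals.* The support can be drawn from a uniformly chosen set of $2m$ indices. Conditioning on that set, we may assume $n=2m$.

Choose $w'_{ij}\in[0,w_{ij}]$, $i\ne j$, to maximize $W=\sum_{i\ne j}w'_{ij}$ subject to

$$d_i\triangleq\sum_{j\ne i}(w'_{ij}+w'_{ji})\le\tfrac12\quad\text{for all }i.$$

Let $U=\{i:d_i<1/2\}$. By maximality, $w'_{ij}=w_{ij}$ for distinct $i,j\in U$, so $U$ contains no strong pair. If $|U|\ge2$, the matrix $\Psi=(\Phi_{ij}/\Phi_{ii})_{i,j\in U}$ is well defined. The classical trace bound for the rank (see [1, 14]) gives

$$|U|^2=(\operatorname{tr}\Psi)^2\le m\|\Psi\|_F^2\le\tfrac32m|U|.$$

Thus $|U|\le3m/2$ in all cases. At least $m/2$ indices have $d_i=1/2$, so $W\ge m/8$.

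Let $Y=\sum_{i,j\in S,\,i\ne j}w'_{ij}$. Then $\Lambda(S)\ge\sum_{i\in S}s_i^2\ge Y$, and

$$EY=W\frac{T(T-1)}{n(n-1)}\ge\frac{T^2}{64m}.$$

The events that two disjoint pairs lie in $S$ are negatively correlated. The pairs meeting a given pair $\{i,j\}$ have total weight at most $d_i+d_j\le1$. Hence $\operatorname{Var}Y\le EY$, and

$$P\big(Y<T^2/(128m)\big)\le256m/T^2.$$

Lemma 4.2 now gives the first bound in (4.2), which is trivial when $m\ge T^2$.

*Rademacher signals.* Put $K=\lfloor T\log m/(96m)\rfloor$. After enlarging $C$, we may assume $m\ge m_0$ and $K\ge1$. Reveal the support in uniformly random order, and form $K$ consecutive groups as follows. At each stage at least $n-T\ge3m$ indices are unused. Apply Lemma 4.3 to the principal submatrix on these indices, and let the next $T_0$ support indices form the next group. The groups depend only on the ordered support, and their total size is at most $T$.

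Let $x^{(a)}$ be the restriction of $x$ to group $a$. Let $\mathcal G$ be the set of groups that contain an index $i_a$ with

$$x_{i_a}(\Phi x^{(a)})_{i_a}\le0.\tag{4.3}$$

Given the earlier groups and their signs, each group belongs to $\mathcal G$ with probability at least $1/500$. So $|\mathcal G|$ stochastically dominates a binomial variable, and $P(|\mathcal G|<K/1000)\le2000/K$.

Now multiply each $x^{(a)}$ by a new independent sign $\omega_a$. The resulting signal $\tilde x$ has the same law as $x$. For $a\in\mathcal G$,

$$\tilde x_{i_a}(\Phi\tilde x+z)_{i_a}=x_{i_a}(\Phi x^{(a)})_{i_a}+\omega_ay_a,$$

where $y_a$ is affine in the other new signs. By (4.3), sign correctness for $\tilde x$ requires $\omega_ay_a>0$ for every $a\in\mathcal G$. Given $x$ and the new signs outside $\mathcal G$, Lemma 4.1 bounds the probability of this event by $2|\mathcal G|^{-1/2}$. The total probability is $O(K^{-1/2})$, which proves the second bound. $\square$

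## 5 Applications to Compressive Sensing

Let $x_s$ be a random $T$-sparse signal with support $S$, and let $b=Ax_s$. A *feasible affine start* is a point

$$x^0=Bb+z,\qquad AB=I,\qquad Az=0.$$

Examples are the minimum norm solution, its weighted versions, and the projection of a fixed guess onto $\{x:Ax=b\}$. The triple $(A,B,z)$ may be random, provided that it is independent of $x_s$.

We say that GBM *misses $x_s$* on a set of values of $\rho$ if there is one index $i\in S$ such that $\bar x_i(x_s)_i\le0$ for all these values, all runs and all limit points $\bar x$. In that case $\|\bar x-x_s\|_\infty\ge|(x_s)_i|$, a positive bound that does not depend on $\rho$.

**Theorem 5.1.** *Let $2\le T\le m$. Let $x_s$ be Gaussian with $n\ge2m$, or Rademacher with $n\ge4m$, and let $p(m,T)$ be given by (4.2).*

*(i) For every $A$ of rank $m$ and every feasible affine start, with probability at least $1-p(m,T)$, GBM misses $x_s$ for all sufficiently small $\rho$.*

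*(ii) If $AA^\top=I$ and $x^0=A^\top b$, then with probability at least*

$$1-p(m,T)-2(10\lambda_{\max})^{4/5}\,Tm\,n^{-2/5},$$

*GBM misses $x_s$ for all $\rho>0$.*

*Proof.* Apply Theorem 4.4 to $\Phi=BA$. With probability at least $1-p(m,T)$, some $i\in S$ has $x_i^0(x_s)_i\le0$. Theorem 3.5(i) then proves (i).

For (ii), put $\tau=(10\lambda_{\max})^{-4/5}n^{-3/5}$. Both $\sum_{i\in S}\|a_i\|^2$ and $\|x^0\|^2=\|b\|^2$ have mean $Tm/n$. By Markov's inequality, both are at most $\tau$ except with probability at most $2Tm/(n\tau)$. Hölder's inequality gives $\varphi(x^0)\le n^{3/4}\|x^0\|^{1/2}$. Outside the exceptional event, every $i\in S$ therefore satisfies

$$10\lambda_{\max}\|a_i\|^2\varphi(x^0)\le10\lambda_{\max}n^{3/4}\tau^{5/4}=1,$$

and Theorem 3.5(ii) applies. $\square$

We next show that the order $T^2$ cannot be improved. For $N\ge2$, let $R_N$ be the $2\times N$ matrix with columns

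$$\sqrt{2/N}\,\big(\cos(\pi j/N),\ \sin(\pi j/N)\big)^\top,\qquad j=0,\dots,N-1.$$

Its rows are orthonormal.

**Theorem 5.2.** *Let $m$ be even and $n\ge m$. Let $A\in R^{m\times n}$ be block diagonal with $m/2$ blocks $R_N$ whose widths differ by at most one, and let $x^0=A^\top b$. With probability at least $1-T(T-1)/m$ over the support, the following holds for any nonzero values on it. For all sufficiently small $\rho$, every limit point $\bar x$ of every run has support $S$, and $\|\bar x-x_s\|=O(\rho)$.*

*Proof.* Two distinct random indices lie in the same block with probability at most $2/m$. So with the stated probability, no block contains two indices of $S$. We assume this from now on. A block without a support index starts at zero and stays there.

Consider a block with one support index, which we label $0$. The algorithm is unaffected by rotating the two rows of the block, or by changing the signs of a column and its coordinate together. We may therefore assume that the signal value is $\xi>0$, that column $0$ has angle $0$, and that the angles are the multiples of $\pi/N$ in $(-\pi/2,\pi/2]$. Let $c_j$ be their cosines, so that $x_j^0=2\xi c_j/N$. A coordinate with $c_j=0$ stays zero and is discarded. Thus $c_0=1$ and $0<c_j<1$ for $j\neq0$.

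By induction, coordinates with opposite angles remain equal. Along the run we consequently have

$$g_j=c_jg_0,\qquad g_0=\frac2N\Big(\sum_jc_jx_j-\xi\Big).\tag{5.1}$$

Lemma 3.4 shows that $g_0$ and all $h_j$ are $o(\sqrt\rho)$, uniformly over iterations and runs. Put

$$u_*=\sqrt{2\xi/N},\qquad U_j(u)=c_ju+(\sqrt{c_j}-c_j)u_*.$$

We claim that for small $\rho$ every iterate satisfies

$$x_0>0,\qquad u_j\le U_j(u)\ \text{ for all }j,\quad\text{where }u=\sqrt{x_0},\ \ u_j=\sqrt{\max\{x_j,0\}}.\tag{5.2}$$

At the start, $u_j=U_j(u)$. Suppose that (5.2) holds at some iterate. The function $\sum_jc_jU_j(u)^2$ is strictly increasing in $u\ge0$ and equals $\xi$ at $u_*$. By (5.1) and (5.2), its current value is at least $\xi-o(1)$. Hence $u\ge u_*/2$. Since $\sqrt{c_j}-c_j\le(1-c_j)/2$, this gives $u_j\le U_j(u)\le u$.

Mark the next iterate by a plus sign. The step is $o(1)$, so $x_0^+>0$. Let $j\ne0$. If $u_j\le c_ju_*/4$, then $u_j^+\le c_ju^+\le U_j(u^+)$ for small $\rho$. Otherwise $x_j$ and $x_0$ are bounded away from zero, and (2.1) gives $h_j=2u_jc_jg_0+\rho$ and $h_0=2ug_0+\rho$. By concavity, Taylor's formula and $h_0^2=o(\rho)$,

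$$u_j^+\le u_j-\alpha\Big(c_jg_0+\frac\rho{2u_j}\Big),\qquad u^+\ge u-\alpha\Big(g_0+\frac\rho{2u}\Big)-\alpha\,o(\rho),$$

where $\alpha\le\lambda_{\max}$ is the steplength. The terms with $g_0$ cancel in $u_j^+-c_ju^+$. Using $u_j\le u\le\varphi(x^0)$, we get

$$u_j^+-c_ju^+\le u_j-c_ju-\alpha\rho\Big(\frac{1-c_j}{2\varphi(x^0)}-o(1)\Big)\le u_j-c_ju.$$

This proves (5.2).

A limit point therefore satisfies $\bar x_0\ge u_*^2/4$ and $\bar x_j\le\bar x_0$. Theorem 3.5(i) gives $\bar x_j\ge0$. If $\bar x_j>0$ for some $j\ne0$, then $h(\bar x)=0$ yields

$$2c_j\sqrt{\bar x_j}\,g_0=-\rho=2\sqrt{\bar x_0}\,g_0,$$

which is impossible because $c_j<1$. So only $\bar x_0$ is nonzero in the block, and (5.1) gives $|\bar x_0-\xi|\le N\rho/(2u_*)$. $\square$

We finally consider the matrices used in [15, (4.1)], obtained by orthonormalizing the rows of a Gaussian matrix. Their row space is uniformly distributed.

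**Theorem 5.3.** *Let $A$ be such a matrix, let $x^0=A^\top b$, and let $T\to\infty$ with $T\le m\le n/2$. Suppose that either $x_s$ is Gaussian and $m=o(T^3)$, or $x_s$ is Rademacher and*

$$m\le(2-\eta)(1-m/n)\,T\log T$$

*for a fixed $\eta>0$. Then, with probability tending to one, GBM misses $x_s$ for all sufficiently small $\rho$. If also $Tm=o(n^{2/5})$, the same holds for all $\rho>0$.*

*Proof.* The point $x^0$ is the projection of $x_s$ onto the row space. By rotational invariance,

$$x^0=\beta x_s+\sqrt{\beta(1-\beta)}\,\|x_s\|\,\zeta^\perp/\|\zeta^\perp\|.$$

Here $\beta$ has the law $\operatorname{Beta}(m/2,(n-m)/2)$, the vector $\zeta$ is standard normal and independent of $(x_s,\beta)$, and $\zeta^\perp$ is its component orthogonal to $x_s$. The ratios $\beta n/m$, $\|x_s\|^2/T$ and $\|\zeta^\perp\|^2/n$ tend to one in probability, and $\langle\zeta,x_s\rangle/\|x_s\|$ is standard normal. Hence

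$$x^0=\beta'(x_s+\tau'\zeta),\qquad\frac{\beta'}{m/n}\to1,\qquad\frac{\tau'}{\sqrt{T(1-m/n)/m}}\to1\tag{5.3}$$

in probability.

For a deterministic $\tau>0$, the event that $x_s+\tau\zeta$ is sign correct has probability $(1-p_\tau)^T$, and this event shrinks as $\tau$ grows. In the Gaussian case $p_\tau=\pi^{-1}\arctan\tau$. In the Rademacher case $p_\tau=P(\zeta_1\ge1/\tau)$.

Take $\tau=\frac12\sqrt{T/m}$ in the first case and $\tau=((2-\eta/2)\log T)^{-1/2}$ in the second. Then $Tp_\tau\to\infty$ and $P(\tau'\ge\tau)\to1$. So $x^0$ fails to be sign correct with probability tending to one, and we conclude as in Theorem 5.1. $\square$

Theorem 5.3 lets $\rho$ tend to zero for each instance. For the choices $\lambda_0=1$ and $\gamma=10^{-4}$ of [15], failure also occurs when $\rho$ is fixed and the dimensions grow proportionally.

**Proposition 5.4.** *Let $A$ and $x^0$ be as in Theorem 5.3, and let $x_s$ be Rademacher. Suppose that $m/n\to\delta$ and $T/n\to\varepsilon$, where $0<\varepsilon\le\delta\le1/2$. Let $\lambda_0=1$ and $\gamma\le1/20$, and fix $\rho>0$. With probability tending to one, a fixed positive fraction of the indices $i\in S$ satisfy $x_i^k=0$ for all $k\ge1$.*

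*Proof.* Write $x=x^0$. Since $g(x)=0$, we have $h_i=\operatorname{mid}\{-\rho,x_i,\rho\}$, so (2.3) applies with $\alpha=\|A\|=1$. The unit step is therefore accepted if

$$(1-\gamma)\sum_i h_i^2|x_i|^{-1/2}\ge\sum_i h_i^2.$$

The ratio $h_i^2/x_i^2$ is nonincreasing in $|x_i|$. Jensen's inequality and Chebyshev's sum inequality give

$$\frac{\sum_i h_i^2|x_i|^{-1/2}}{\sum_i h_i^2}\ge\Big(\frac{\sum_i h_i^2x_i^2}{\sum_i h_i^2}\Big)^{-1/4}\ge\Big(\frac{\sum_i x_i^4}{\sum_i x_i^2}\Big)^{-1/4}.$$

By (5.3) and the law of large numbers, $\sum_i x_i^4/\sum_i x_i^2$ tends in probability to

$$\delta^3+3\varepsilon\delta(1-\delta^2)\le11/16.$$

Since $0.95\,(16/11)^{1/4}>1$, the step is accepted with probability tending to one.

This step sets to zero every coordinate with $|x_i^0|\le\rho$, and a zero coordinate never moves again. By (5.3), the fraction of such indices in $S$ tends in probability to $P(|\delta+\sqrt{\varepsilon\delta(1-\delta)}\,\zeta_1|\le\rho)>0$. $\square$

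**Remark 5.5.** (i) The threshold on $\rho$ in Theorem 5.1(i) depends on the instance. Larger values of $\rho$ are covered only under the additional hypotheses of Theorem 5.1(ii), Theorem 5.3 or Proposition 5.4.

(ii) We have not shown that the orders $T\log T$ and $T^3$ are attained.

(iii) The starting point and the value of $\rho$ used in the experiments of [15] are not reported there, so our results do not contradict those experiments. They show that a guarantee of recovery as $\rho\to0$ from $O(T\log(en/T))$ measurements would require a different kind of starting point or a change in the method.
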